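\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\CN}{\mathcal{N}}
\newcommand{\Test}{\textsc{Test}}

\begin{document}
\title{A Simpler Bi-Criteria FPTAS for Scheduling with Memory Constraints,
for Bounded Tree-width and a Fixed Number of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simpler Bi-Criteria FPTAS for Scheduling with Memory Constraints}
\institute{}
\maketitle

\begin{abstract}
We consider the assignment of jobs to a fixed number of machines when each
machine must store the data of its own jobs and of their neighbors in a
graph $G$. Angel, Morais and Regnault proved that, if $G$ has bounded
tree-width and the memory capacities can be met, a fully polynomial time
algorithm finds a schedule that exceeds the optimal makespan and each
capacity by a factor of at most $1+\varepsilon$. We give a short proof of
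this theorem. Each job is labelled with the machine that runs it and with a
set of machines that store it, which turns every load into a sum over the
jobs. The numbers can then be rounded once, and the rounded problem is
solved by a single rule that deletes a leaf of an arbitrary tree
decomposition. The proof also covers unrelated machines, and the degree of
the polynomial running time does not depend on the tree-width.
\end{abstract}

\section{Introduction}
This paper is about the problem $Pk|G,mem|C_{max}$, introduced
in~\cite{ACLMR} as a model of distributed numerical simulations. The cells
of a mesh are shared among processing units, and computing a cell requires
the data of the adjacent cells. Some data must therefore be stored several
times, while each unit has a limited memory.

Formally, we are given a graph $G=(J,E)$ on a set of $n\geq 1$ jobs, and $k$
machines indexed by $[k]:=\{1,\ldots,k\}$, where $k$ is fixed. Job $j$ takes
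time $p_{jl}\in\mathbb{N}$ on machine $l$ and its data has size
$m_j\in\mathbb{N}$. Machine $l$ has capacity $M_l\in\mathbb{N}$. Zero values
are allowed. This is the version with unrelated machines,
$Rk|G,mem|C_{max}$; the machines are identical when $p_{jl}$ does not depend
on~$l$. Let $\CN[j]$ consist of $j$ and its neighbors. Under a
{\it schedule} $\sigma:J\to[k]$, the machines that need the data of $j$ are
those of $\sigma(\CN[j])$. The processing time and the memory load of
machine $l$ are thus
\begin{equation}\label{eq-load}
c(\sigma)_l:=\sum_{j\,:\,\sigma(j)=l}p_{jl}
\qquad\text{and}\qquad
c(\sigma)_{k+l}:=\sum_{j\,:\,l\in\sigma(\CN[j])}m_j .
\end{equation}
These numbers form the {\it load vector} $c(\sigma)\in\mathbb{N}^{2k}$. The
{\it makespan} of $\sigma$ is $\max_{l\in[k]}c(\sigma)_l$, and $\sigma$ is
{\it feasible} if $c(\sigma)_{k+l}\leq M_l$ for all $l$. We write $C^*$ for
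the least makespan of a feasible schedule, with $C^*=\infty$ if there is
none.

Deciding feasibility is already {\bf NP}-hard, since the case of two
machines and no edges contains \textsc{Partition}. One therefore relaxes the
capacities too. Given a feasible instance and $\varepsilon>0$, a
{\it bi-FPTAS} computes a schedule with makespan at most
$(1+\varepsilon)C^*$ and memory load at most $(1+\varepsilon)M_l$ on each
machine $l$, in time polynomial in the input size and $1/\varepsilon$.

\subsection{Related problems}
Without memory, the problem is $Rk||C_{max}$, for which Horowitz and
Sahni~\cite{HoSa} gave an FPTAS. If the edges of $G$ instead join jobs that
may not share a machine, there is an FPTAS for fixed $k$ and bounded
tree-width. It is due to Bodlaender, Jansen and Woeginger~\cite{BJW} for
identical machines and to Furma\'nczyk et al.~\cite{FPST} for unrelated
ones. Marathe et al.~\cite{MRSRRH} combined pseudo-polynomial algorithms
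with scaling for bi-criteria network design on graphs of bounded tree-width.
More recently, Dreier, Ganian and Hamm~\cite{DGH} proved an approximation
meta-theorem for a monadic second order logic with weight comparisons, in
which the constraints above can be expressed. Its proof is long, and we do
not use it.

\subsection{Main Contribution}
For fixed $k$, a bi-FPTAS was obtained by Angel et al.~\cite{ACLMR} for
bounded path-width, and by Angel, Morais and Regnault~\cite{AMR} for bounded
tree-width. We give a simpler proof of the latter theorem.

The algorithm of~\cite{AMR} records which machines have stored the data of a
job {\it so far}, so the cost of an assignment depends on earlier choices.
Its analysis treats the four node types of a nice tree decomposition,
constructs a traversal that keeps $O(tw(G)\log n)$ jobs active, and follows
the error caused by trimming through all the phases. We record the same kind
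of information, but we choose the set of machines that store a job
{\it once}, and we allow this set to be too large. The cost of a job then
depends on its own label only, and the graph merely forbids some pairs of
labels on adjacent jobs. As a result, one update rule replaces the node
types, the order of traversal is irrelevant, and one inequality replaces the
induction on the error.

The argument is the same for every fixed $k$ and for unrelated machines. It
also removes the tree-width from the exponent of $n$ in the running time;
the bound in~\cite{AMR} has a factor $n^{2tw(G)+1}$ for two machines.

The tools are classical, and our contribution is only to show that they
suffice after this reformulation. The update rule is variable
elimination~\cite{BB}, in the form of the generalized distributive
law~\cite{AM}; Scott and Sorkin~\cite{SS} use polynomial-valued constraints
in the same way to follow several additive quantities. Rounding the input
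goes back to~\cite{IK,HoSa}, and bisection with a relaxed test
to~\cite{HS}. We prove everything we need, except that, like~\cite{AMR}, we
obtain a tree decomposition from Bodlaender's algorithm.

\subsection{Outline of the Paper}
Section~\ref{sec-def} defines tree decompositions and labellings.
Section~\ref{sec-dyna} relates labellings to schedules and solves the
labelling problem exactly in pseudo-polynomial time. Section~\ref{sec-round}
derives the bi-FPTAS by rounding, and Section~\ref{sec-conclu} concludes.

\section{Definitions}\label{sec-def}
Vectors are compared coordinate by coordinate. A {\it tree decomposition} of
$G$ is a tree $T$ with a {\it bag} $X_u\subseteq J$ at each node $u$, such
that:
\begin{enumerate}
\item every job lies in some bag;
\item the two ends of every edge lie in a common bag;
\item the nodes whose bags contain a given job form a connected part of $T$.
\end{enumerate}
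Its {\it width} is $\max_u|X_u|-1$, and the {\it tree-width} $h=tw(G)$ is
the least possible width. Bodlaender's algorithm~\cite{Bod} computes a
decomposition of width $h$ in time $g(h)\,n$, for some function $g$. We fix
such a decomposition; it has at most $g(h)\,n$ nodes.

A {\it label} is a pair $(a,S)$ with $a\in S\subseteq[k]$, to be read as
``run on machine $a$ and store on the machines of $S$''. There are
$q:=k2^{k-1}$ labels. A {\it labelling} $x$ of a set $Y\subseteq J$ gives a
label $x_j=(a_j,S_j)$ to each $j\in Y$. It is {\it valid} if
\[
a_j\in S_{j'}\ \text{ and }\ a_{j'}\in S_j
\qquad\text{for every edge }\{j,j'\}\subseteq Y .
\]
The {\it weight} of the label $(a,S)$ for job $j$ is the vector
$w_j(a,S)\in\mathbb{N}^{2k}$ with $p_{ja}$ in coordinate $a$, with $m_j$ in
coordinate $k+l$ for each $l\in S$, and with $0$ elsewhere. A labelling $x$
of $J$ has weight $w(x):=\sum_{j\in J}w_j(x_j)$ and defines the schedule
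$\sigma_x:j\mapsto a_j$.

\section{An Exact Algorithm Using Dynamic Programming}\label{sec-dyna}
We first observe that we may look for a valid labelling instead of a
schedule.

\begin{lemma}\label{lem-label}
Every valid labelling $x$ of $J$ satisfies $c(\sigma_x)\leq w(x)$.
Conversely, for every schedule $\sigma$ there is a valid labelling $x$ of
$J$ with $w(x)=c(\sigma)$.
\end{lemma}

\begin{proof}
A labelling $x$ of $J$ is valid exactly when $S_j\supseteq\sigma_x(\CN[j])$
for all $j$. Moreover, $w(x)$ is obtained from the
formulas~(\ref{eq-load}) for $c(\sigma_x)$ by writing $S_j$ in place of
$\sigma_x(\CN[j])$. This gives the inequality. For the converse, take
$x_j:=(\sigma(j),\sigma(\CN[j]))$. \qed
\end{proof}

Since the weights will be rounded, the rest of this section deals with
arbitrary vectors $\bar w_j(a,S)\in\mathbb{N}^{2k}$, and we write
$\bar w(x):=\sum_{j\in J}\bar w_j(x_j)$. Given $K\in\mathbb{N}$, the task is
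to find a valid labelling $x$ of $J$ with $\bar w(x)$ in the box
$Q:=\{0,\ldots,K\}^{2k}$, or to report that there is none. We do so by
computing
\[
\Lambda:=\{\bar w(x): x\text{ is a valid labelling of }J\}\cap Q .
\]

\subsection{The Dynamic Programming Algorithm}
For $A,B\subseteq Q$, let
$A\oplus B:=\{\alpha+\beta:\alpha\in A,\ \beta\in B\}\cap Q$. This operation
is commutative and distributes over unions. It is associative, because a sum
of non-negative vectors lies in $Q$ only if all its partial sums do.

Give each job $j$ a {\it home} $u(j)$, which is any node whose bag contains
$j$. Each node $u$ holds a table $F_u$, with one entry for each labelling
$y$ of $X_u$. Initially, $F_u(y):=\emptyset$ if $y$ is not valid, and
otherwise
\[
F_u(y):=\Big\{\sum_{j\,:\,u(j)=u}\bar w_j(y_j)\Big\}\cap Q .
\]
While $T$ has more than one node, choose any leaf $u$, with neighbor $v$.
For every labelling $y$ of $X_v$, set
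\begin{equation}\label{eq-rule}
F_v(y)\;\leftarrow\;F_v(y)\oplus\bigcup_{z}F_u(z),
\end{equation}
where $z$ ranges over the labellings of $X_u$ that agree with $y$ on
$X_u\cap X_v$. Then delete $u$. When a single node is left, return the union
of the entries of its table.

\subsection{Algorithm Correctness}
\begin{lemma}\label{lem-dp}
The algorithm returns $\Lambda$.
\end{lemma}

\begin{proof}
We show that the algorithm maintains the identity
\begin{equation}\label{eq-inv}
\Lambda=\bigcup_{x}\ \bigoplus_{t}F_t(x|_{X_t}),
\end{equation}
where $t$ ranges over the remaining nodes and $x$ over all labellings of the
union of their bags. With one node left, this is the claim.

Consider the initial tables. If $x$ is not valid, an offending edge lies in
some bag, so the term of $x$ is empty. If $x$ is valid, its term is
$\{\bar w(x)\}\cap Q$, since each job has exactly one home.
Hence~(\ref{eq-inv}) holds.

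Now consider the deletion of a leaf $u$ with neighbor $v$. By condition~3,
which deleting leaves preserves, the jobs of $X_u\setminus X_v$ lie in no
other remaining bag. Their labels therefore affect only the factor $F_u$
in~(\ref{eq-inv}). By distributivity, the union over these labels can be
moved onto that factor, which becomes the set $\bigcup_zF_u(z)$
of~(\ref{eq-rule}) for $y=x|_{X_v}$. Rule~(\ref{eq-rule}) absorbs this set
into $F_v$, so~(\ref{eq-inv}) holds after the deletion. \qed
\end{proof}

If $\Lambda\neq\emptyset$, we find a labelling as follows. A label can be
imposed on a job by changing the weights of all its other labels to
$(K+1,\ldots,K+1)$. Take the jobs in turn, and impose on each a label for
which the recomputed set $\Lambda$ is still non-empty. Such a label exists,
namely the one that the job has in any current solution. At the end, the
imposed labels form a valid labelling $x$ with $\bar w(x)\in Q$.

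\subsection{Algorithm Complexity}
A table has at most $q^{h+1}$ entries, each a subset of $Q$. Deleting a leaf
takes $O(q^{2h+2})$ operations $\cup$ and $\oplus$, and each of them takes
$O(|Q|^2)=O((K+1)^{4k})$ operations on vectors. There are at most $g(h)\,n$
nodes, and $\Lambda$ is computed at most $nq+1$ times. The task is therefore
solved in time
\begin{equation}\label{eq-time}
f_0(k,h)\,(K+1)^{4k}\,s^{O(1)}
\end{equation}
for some function $f_0$, where $s$ is the encoding length of $G$, $\bar w$
and $K$. Here and below, the exponent $O(1)$ is an absolute constant.

\section{Application of a rounding technique}\label{sec-round}
We now scale the weights so that $K=\lceil n/\varepsilon\rceil$ is enough.
We may assume that $\varepsilon$ is rational and $0<\varepsilon\leq 1$. Let
$|I|$ be the encoding length of the instance together with~$\varepsilon$.

\begin{theorem}\label{th-main}
For every fixed $k$, the problem $Rk|G,mem|C_{max}$, and hence
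$Pk|G,mem|C_{max}$, has a bi-FPTAS on graphs of bounded tree-width. More
precisely, an algorithm running in time
$f(k,tw(G))\,(n/\varepsilon)^{4k}\,|I|^{O(1)}$, for some function $f$,
either correctly reports that no schedule is feasible, or returns a schedule
with makespan at most $(1+\varepsilon)C^*$ and memory load at most
$(1+\varepsilon)M_l$ on each machine~$l$.
\end{theorem}

The proof uses a relaxed test that treats time and memory alike.

\begin{lemma}\label{lem-test}
There is a procedure $\Test(b)$ which, given $b\in\mathbb{Q}_{\geq0}^{2k}$,
either returns a schedule $\sigma$ with $c(\sigma)\leq(1+\varepsilon)b$ or
fails. It does not fail if some schedule has load vector at most $b$. It
makes one call to the algorithm of Section~\ref{sec-dyna}, with
$K=\lceil n/\varepsilon\rceil$.
\end{lemma}

\begin{proof}
Replace each zero coordinate of $b$ by $1/3$. Since loads are integers and
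$(1+\varepsilon)/3<1$, this changes neither of the conditions
$c(\sigma)\leq b$ and $c(\sigma)\leq(1+\varepsilon)b$. For each coordinate
$i$, set $\bar w_j(a,S)_i:=\lfloor K\,w_j(a,S)_i/b_i\rfloor$. Summing over
the $n$ jobs gives, for every labelling $x$ of $J$,
\begin{equation}\label{eq-round}
\bar w(x)_i\;\leq\;K\,w(x)_i/b_i\;\leq\;\bar w(x)_i+n .
\end{equation}
The procedure looks for a valid labelling $x$ with $\bar w(x)\in Q$. It
returns $\sigma_x$ if it finds one, and fails otherwise.

If it finds $x$, then Lemma~\ref{lem-label} and the right inequality
in~(\ref{eq-round}) give
$c(\sigma_x)\leq w(x)\leq(1+n/K)\,b\leq(1+\varepsilon)b$. If some schedule
has load vector at most $b$, then Lemma~\ref{lem-label} gives a valid $x$
with $w(x)\leq b$. By the left inequality $\bar w(x)\in Q$, so the procedure
does not fail. \qed
\end{proof}

We can now prove Theorem~\ref{th-main}. For $C\in\mathbb{N}$, let
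$b(C):=(C,\ldots,C,M_1,\ldots,M_k)$. By Lemma~\ref{lem-test}, $\Test(b(C))$
can fail only if $C<C^*$. No makespan exceeds
$p_{sum}:=\sum_j\max_lp_{jl}$, so if the test fails at $p_{sum}$, we report
that no schedule is feasible. Otherwise, we bisect the integer interval
$[-1,p_{sum}]$. We test a midpoint, which becomes the upper end if the test
succeeds and the lower end if it fails. Throughout, the lower end is less
than $C^*$ and the test succeeds at the upper end. When the ends are $C-1$
and $C$, we have $C\leq C^*$, and the schedule returned by $\Test(b(C))$ is
as required.

This takes $O(\log(p_{sum}+2))$ tests. In each of them
$K+1\leq3n/\varepsilon$ and the rounded weights have $O(|I|)$ bits per
coordinate, so~(\ref{eq-time}) gives the running time. The proof of
Theorem~\ref{th-main} is complete. \qed

\medskip
For fixed $k$ and bounded tree-width, the test also yields the approximate
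Pareto set discussed in~\cite{AMR}. Let $\delta:=\varepsilon/3$, and let
$\Gamma$ consist of $0$ and of the powers $1,1+\delta,(1+\delta)^2,\ldots$,
up to the first that is at least $p_{sum}+\sum_jm_j$. Run the test with
accuracy $\delta$ on every $b\in\Gamma^{2k}$, which takes time polynomial in
$|I|$ and $1/\varepsilon$. For every schedule $\sigma$, one of these vectors
satisfies $c(\sigma)\leq b\leq(1+\delta)c(\sigma)$. The schedule returned
for it has load vector at most
$(1+\delta)^2c(\sigma)\leq(1+\varepsilon)c(\sigma)$.

\section{Conclusion}\label{sec-conclu}
For a fixed number of machines and a graph of bounded tree-width, we have
reproved the theorem of Angel, Morais and Regnault in three steps: label the
jobs so that the loads become additive, round the weights once, and delete
the leaves of a tree decomposition in any order. The tree-width affects the
running time only through a multiplicative factor, which we have not tried
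to optimize. The number of machines still appears in the exponent. The
questions raised in~\cite{AMR} about clique-width and local tree-width are
not treated here. Lemma~\ref{lem-label} and the rounding argument hold for
every graph, so an extension to another class only requires a replacement
for the dynamic program.

\end{document}
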